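# Sharp exponents in the condition number for two-stage model reduction of self-adjoint control problems with polynomial time dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleikamp and Renelt introduced a certified two-stage reduced model for linear-quadratic control of time-varying systems. We determine how large its reduced spaces have to be. We consider normalized problems with fixed numbers of outputs and parameters. The state operator is self-adjoint with spectrum in $[-\kappa,-1]$, affine in the parameters, and a polynomial of fixed degree at least two in time. Let $\kappa$ be large and let the tolerance $\varepsilon$ be at most a small absolute constant. In the worst case, and up to powers of $\log(\kappa/\varepsilon)$, the dimension required for certification by their estimator is $\kappa^{1/3}$. The same holds for accuracy of a Galerkin model, whereas approximating the optimal trajectories requires dimension $\min\{\kappa^{1/4}\varepsilon^{-1/2},\kappa^{1/3}\}$. The first lower bound is attained by a parameter-free problem with one input, one output and three affine terms. Its optimal trajectories are within mean-square distance $O(\kappa^{-1/6})$ of a line, yet a certified model must retain a fixed fraction of the full dimension. For affine time dependence, a polylogarithmic dimension suffices.

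## 1 Introduction

A linear-quadratic control problem with terminal cost is determined by its adjoint state at the final time. Reduced bases for these states were developed in [11, 7] and combined with a reduction of the dynamics in [3]. Kleikamp and Renelt [9] extended this two-stage approach to time-varying systems and, building on [5], equipped it with a reliable error estimator. Their online cost depends only on the dimension $N$ of the space of final time adjoints and on the dimensions $k_{\rm pr}$ and $k_{\rm ad}$ of the primal and adjoint spaces. The number of outputs is an upper bound for the required $N$, but [9] gives no bound for $k_{\rm pr}$ and $k_{\rm ad}$.

The experiment in [9] uses a self-adjoint, uniformly negative definite state operator that has three affine terms and is quadratic in time. One might expect such systems to be reducible almost independently of their stiffness. For time-invariant parabolic problems, Gramians have root-exponentially decaying singular values [15]. For elliptic problems with piecewise constant conductivities, there are reduced spaces that are robust in the contrast [2]. For time-varying systems, upper estimates of Kolmogorov widths are given in [17], and low numerical ranks are observed in [13]. The familiar lower bounds concern transport and waves [12, 4]. More recently, [8] showed that final time adjoints inherit slowly decaying widths from parameter-dependent targets. None of these lower bounds applies to a self-adjoint system with a fixed scalar target.

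We show that the expectation is false and identify the correct exponents. Let the spectrum of the state operator lie in $[-\kappa,-1]$. For the normalized class of Section 2, with polynomial degree at least two in time, we obtain three results.

First, the worst-case dimension of a certified model is $\kappa^{1/3}$ up to logarithms (Theorems 1 and 3). The lower bound holds for all trial and test spaces. For Galerkin models it holds for the true error, so a sharper estimator cannot remove it.

Second, the worst-case dimension needed to approximate the optimal trajectories to accuracy $\varepsilon\le1/200$ is $\min\{\kappa^{1/4}\varepsilon^{-1/2},\kappa^{1/3}\}$ up to logarithms (Theorems 2 and 5). An analogous lower bound, the fourth root of the contrast, holds for an anisotropic heat equation (Theorem 6).

Third, the dimension is polylogarithmic if every affine term is itself semidefinite (Theorem 4). The state operator in the experiment of [9] has this additional structure, and so does every admissible operator that is affine in time.

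To our knowledge, the two exponents are new, although several ingredients are classical. Strong dissipation makes a solution follow a moving kernel, as in adiabatic theory [1] and in stiff test equations [10]. The trace argument for subspaces is standard in width estimates [12, 4], and the dyadic treatment of the parameters follows the idea of [2].

Section 2 recalls the reduced model. Lower bounds are proved in Section 3 and matching upper bounds in Section 4. Section 5 treats the heat equation, and Section 6 lists the questions that remain open.

## 2 Time-varying optimal control problems and the fully reduced model

### 2.1 The class of problems

Let $X$ and $U$ be real Hilbert spaces of arbitrary finite dimension. For $\mu\in\mathcal P=[0,1]^d$ we minimize
$$
\frac12\|C(x(1)-x^T)\|^2+\frac12\int_0^1\|u\|^2\,dt
\quad\text{subject to}\quad
\dot x=A(\mu;t)x+Bu,\quad x(0)=x^0 .
$$
The case $d=0$ means that there is no parameter. The class $\mathcal C(\kappa;r,d,n_y)$ consists of the problems with the following properties.

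* The operator $A(\mu;t)$ is self-adjoint, affine in $\mu$ and a polynomial of degree at most $r$ in $t$. It satisfies $\mathrm{id}\le -A(\mu;t)\le\kappa\,\mathrm{id}$ on $\mathcal P\times[0,1]$.
* The data $B,C,x^0,x^T$ are independent of $\mu$ and $t$ and have norm at most one. The rank of $C$ is at most $n_y$.

Throughout, $\kappa\ge2$, $r,n_y\ge1$, $0<\varepsilon\le1/10$ and $L=\log(\kappa/\varepsilon)$. Constants hidden in $\lesssim$ depend only on $r,d,n_y$. The orthogonal projection onto $V$ is $P_V$.

Let $\Psi_\mu(t,s)$ be the state transition operator and put $M=C^*C$. The Gramian is $\Lambda=SS^*$, where $Su=\int_0^1\Psi_\mu(1,s)Bu(s)\,ds$. By [9, Theorem 1 and Lemma 1], the optimal control is $u^*=-B^*\varphi^*$, where $-\dot\varphi^*=A\varphi^*$ and
$$
(\mathrm{id}+M\Lambda)\varphi^*(1)=M\big(\Psi_\mu(1,0)x^0-x^T\big).\tag{1}
$$
Since $\|\Psi_\mu(t,s)\|\le e^{s-t}$, we have $\|\Lambda\|\le1/2$. Hence $\|(\mathrm{id}+M\Lambda)^{-1}\|\le2$, $\|\varphi^*(1)\|\le4$ and $\varphi^*(1)\in\operatorname{Im}M$.

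### 2.2 The fully reduced model and its error estimator

A *fully reduced model* consists of trial spaces $V_{\rm pr},V_{\rm ad}\subset X$ of dimensions $k_{\rm pr},k_{\rm ad}$, corresponding test spaces, and a space $\mathcal X^N\subset X$. For $p\in X$, Petrov–Galerkin projection yields three trajectories:

* an adjoint $\hat\varphi$ in $V_{\rm ad}$ with $\hat\varphi(1)=P_{V_{\rm ad}}p$;
* a state $\hat x$ in $V_{\rm pr}$ with $\hat x(0)=0$ and control $\hat u=-B^*\hat\varphi$;
* an uncontrolled state $\hat x^{\rm f}$ in $V_{\rm pr}$ with $\hat x^{\rm f}(0)=P_{V_{\rm pr}}x^0$.

Set $\hat\Lambda p=-\hat x(1)$. The reduced solution $\hat p$ minimizes
$$
\hat\eta(p)=\|M(\hat x^{\rm f}(1)-x^T)-(\mathrm{id}+M\hat\Lambda)p\|
$$
over $\mathcal X^N$. With the residuals $R^{\rm ad}=A\hat\varphi+\dot{\hat\varphi}$, $R^{\rm pr}=A\hat x+B\hat u-\dot{\hat x}$ and $R^{\rm f}=A\hat x^{\rm f}-\dot{\hat x}{}^{\rm f}$, define
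$$
\begin{aligned}
\Delta^{\rm ad}(t)&=\|p-P_{V_{\rm ad}}p\|+\int_t^1\|R^{\rm ad}\|,&
\Delta^\Lambda&=\int_0^1\Delta^{\rm ad}+\int_0^1\|R^{\rm pr}\|,\\
\Delta^{\rm f}&=\|x^0-P_{V_{\rm pr}}x^0\|+\int_0^1\|R^{\rm f}\|,&
\eta(p)&=\gamma\big(\Delta^{\rm f}+\hat\eta(p)+\Delta^\Lambda\big).
\end{aligned}
$$
Here $\gamma\in[1,2]$ is any upper bound for $\|(\mathrm{id}+M\Lambda)^{-1}\|$. This is the estimator of [9] with its constants $C_1$, $C_2$ and $\|M\|$ set to one. These values are admissible in our class and are the smallest admissible ones in Theorem 1.

Let $\varphi$ and $x$ be the full-order counterparts of $\hat\varphi$ and $\hat x$, with $\varphi(1)=p$ and $x(0)=0$. Duhamel's formula and (1) give, as in [9, Theorem 2],
$$
\|\varphi(t)-\hat\varphi(t)\|\le\Delta^{\rm ad}(t),\qquad
\|x(t)-\hat x(t)\|\le\Delta^\Lambda,\qquad
\|\varphi^*(1)-p\|\le\eta(p).\tag{2}
$$

In a *Galerkin model*, as used in the experiment of [9], each test space equals its trial space. Let $S_V$ be the analogue of $S$ for the Galerkin system on $V$. Then $S_V^*p=B^*\hat\varphi$, where $\hat\varphi$ is the Galerkin adjoint on $V$, and
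$$
\hat\Lambda=S_{V_{\rm pr}}S_{V_{\rm ad}}^*,\qquad \|S_V\|^2\le1/2.\tag{3}
$$

### 2.3 Three measures of the reduced dimension

For each problem we consider the following quantities, and we then take their suprema over $\mathcal C(\kappa;r,d,n_y)$.

* $k_{\rm cert}$ is the least value of $\max\{k_{\rm pr},k_{\rm ad}\}$ among all fully reduced models with $\eta(\hat p)\le\varepsilon$ for all $\mu$.
* $k_{\rm Gal}$ is the least such value among all Galerkin models with $\|\varphi^*(1)-\hat p\|\le\varepsilon$ for all $\mu$.
* $k_{\rm traj}$ is the least dimension of a space $V$ such that $(\mathrm{id}-P_V)x^*$ and $(\mathrm{id}-P_V)\varphi^*$ have norm at most $\varepsilon$ in $L^2(0,1;X)$ for all $\mu$.

The last quantity uses the error measure of the proper orthogonal decomposition (POD).

## 3 Lower bounds for quadratic time dependence

### 3.1 A system with a moving kernel

Let $n\ge2$, $0<\alpha\le1$ and $\omega\ge1$. We regard $X=\mathbb R\times\mathbb C^n$ as a real Hilbert space of dimension $2n+1$, with elements $y=(y_0,w)$. Put $z_j(t)=nt-j+\frac12+i$ and
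$$
D(t)y=\sqrt\omega\,\big(z_j(t)w_j-\alpha y_0\big)_{j=1}^n,\qquad
A(t)=-\mathrm{id}-D(t)^*D(t).\tag{4}
$$
Thus $A(t)=A_0+tA_1+t^2A_2$. From $\|D\|^2\le\omega(\max_j|z_j|^2+\alpha^2n)\le\omega(n^2+5/4)$ we obtain
$$
\mathrm{id}\le-A(t)\le2\omega n^2\,\mathrm{id}.\tag{5}
$$

Let $\psi(t)=(1/z_j(t))_{j=1}^n$. Comparison with an integral gives $\|\psi\|^2\le1+\pi<5$. Since $|z_j|\ge1$, we also have $\|\dot\psi\|^2\le5n^2$ and
$$
\|w-\alpha y_0\psi(t)\|\le\omega^{-1/2}\|D(t)y\|.\tag{6}
$$
The kernel of $D(t)$ is spanned by the unit vector $g(t)=(1,\alpha\psi(t))/\|(1,\alpha\psi(t))\|$. The next two lemmas show that the full system follows this kernel and that a small subspace cannot.

**Lemma 1 (Tracking of the kernel).** *Let $y$ solve $\dot y=-D^*Dy$ for $t\ge s$, or $\dot y=D^*Dy$ for $t\le s$, where $s,t\in[0,1]$. Then*
$$
\|y(t)-g(t)\|^2\le\|y(s)-g(s)\|^2+\frac{5\alpha^2n^2}{2\omega}.
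$$

*Proof.* It suffices to treat the forward equation. Normalization is nonexpansive outside the unit ball, so $\|\dot g\|^2\le5\alpha^2n^2$. Let $v=y-g$. By (6), the distance from $v$ to $\operatorname{span}g$ is at most $\omega^{-1/2}\|Dv\|$. Since $Dg=0$ and $\dot g\perp g$,
$$
\frac12\frac d{dt}\|v\|^2=-\|Dv\|^2-\langle\dot g,v\rangle
\le-\|Dv\|^2+\omega^{-1/2}\|\dot g\|\,\|Dv\|\le\frac{\|\dot g\|^2}{4\omega}.
$$
Integration proves the claim. ∎

**Lemma 2 (Small subspaces miss the kernel).** *For every subspace $V\subset X$ there is a set $\mathcal T\subset[0,1]$ of measure at most $40\dim V/n$ such that*
$$
\frac\alpha2|y_0|\le\omega^{-1/2}\|D(t)y\|+\operatorname{dist}(y,V)
\qquad\text{for all }y\in X,\ t\in[0,1]\setminus\mathcal T.\tag{7}
$$

*Proof.* Let $W\subset\mathbb C^n$ consist of the second components of the elements of $V$. Define
$$
\mathcal T=\{t\in[0,1]:\operatorname{dist}(\psi(t),W)\le1/2\}.
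$$
For $t\notin\mathcal T$ we have $\frac\alpha2|y_0|\le\operatorname{dist}(\alpha y_0\psi(t),W)$, and (7) follows from (6).

Suppose that $\mathcal T$ meets $[(j-1)/n,j/n]$ at a point $t$. Then $|\psi_j(t)|\ge2/\sqrt5$, so $w=P_W\psi(t)$ satisfies $|w_j|\ge2/\sqrt5-1/2$ and $\|w\|^2\le5$. Let $\Pi$ be the orthogonal projection onto the complex span of $W$, and let $e_j$ be the $j$-th coordinate vector. We obtain
$$
\|\Pi e_j\|^2\ge|w_j|^2/\|w\|^2>1/40 .
$$
Since $\sum_j\|\Pi e_j\|^2\le\dim V$, the set $\mathcal T$ meets at most $40\dim V$ of these intervals. ∎

### 3.2 A nearly scalar problem that resists reduction

Let $b=(1,0)\in X$. For $0<\delta\le1/2$ and $n\ge\delta^{-2}$ we complete (4) by
$$
\alpha=n^{-1/2},\quad\omega=n/\delta^2,\quad U=\mathbb R,\quad Bu=ub,\quad Cy=y_0,\quad x^0=0,\quad x^T=b.\tag{8}
$$
By (5), this problem belongs to $\mathcal C(2n^3/\delta^2;2,0,1)$.

**Theorem 1 (Failure of small fully reduced models).** *There is an absolute constant $\delta\in(0,1/2]$ such that problem (8) has the following properties for all $n\ge\delta^{-2}$.*

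*(a) Both $x^*$ and $\varphi^*$ are within distance $3/\sqrt n$ of the line $\operatorname{span}b$ in $L^2(0,1;X)$.*

*(b) Every Galerkin model with $\min\{k_{\rm pr},k_{\rm ad}\}\le\delta^2n$ has $\|\varphi^*(1)-\hat p\|\ge1/4$, for any choice of $\mathcal X^N$.*

*(c) Every fully reduced model with $\min\{k_{\rm pr},k_{\rm ad}\}\le\delta^2n$ has $\eta(p)>1/10$ for all $p$, for any choice of test spaces.*

*Proof.* All $O(\delta)$ terms below have absolute constants. We first describe the exact solution. Since $\|g-b\|\le\sqrt5\,\alpha\le\sqrt5\,\delta$ and $\alpha^2n^2/\omega=\delta^2$, Lemma 1 gives
$$
\Psi(t,s)b=e^{s-t}b+O(\delta)\qquad(0\le s\le t\le1).
$$
Thus $\langle b,\Lambda b\rangle=(1-e^{-2})/2+O(\delta)$. With $\beta=2/(3-e^{-2})=0.698\ldots$, equation (1) yields
$$
\varphi^*(1)=-\beta b+O(\delta),\qquad
\varphi_0^*(t)=-\beta e^{t-1}+O(\delta),\qquad
x_0^*(t)=\beta e^{-1}\sinh t+O(\delta).\tag{9}
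$$

Next we record an energy estimate. On an interval $J\subset[0,1]$, let $y$ solve $\dot y=Ay+f$ forward or $-\dot y=Ay+f$ backward, starting from $\bar y$. Put $K=\|\bar y\|+\int_J\|f\|$. Testing with $y$ gives
$$
\sup_J\|y\|\le K,\qquad\int_J\|Dy\|^2\le K^2/2.\tag{10}
$$
Suppose that a function satisfying (10) takes values in a space of dimension at most $\delta^2n$. We split $J$ according to Lemma 2 and use $\alpha^2\omega=\delta^{-2}$ to get
$$
\int_Jy_0^2\le40\delta^2K^2+\frac4{\alpha^2\omega}\cdot\frac{K^2}2\le(7\delta K)^2.\tag{11}
$$

(a) Both optimal trajectories satisfy (10) with $K\le1$. By (6), their second components have $L^2$-norm at most $\sqrt5\,\alpha+\omega^{-1/2}\le3/\sqrt n$.

(b) A Galerkin adjoint may be tested with itself, so it satisfies (10) with $K=\|p\|$. Hence (11) gives $\|S_V\|\le7\delta$ whenever $\dim V\le\delta^2n$. By (3), the operator $F=M\hat\Lambda$ has norm at most $\min\{7\delta,1/2\}$.

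The vector $(\mathrm{id}+F)\hat p$ is an orthogonal projection of $-b$, so $\|\hat p\|\le2$. With $P=P_{\mathcal X^N}$, the normal equations read
$$
P(\mathrm{id}+F)^*\big(b+(\mathrm{id}+F)\hat p\big)=0.
$$
They imply $\hat p=-Pb+O(\delta)$. Since $\|Pb-b/2\|=1/2$, we have $\|Pb-\beta b\|\ge1-\beta>0.3$. By (9), the error is at least $1/4$ if $\delta$ is small.

(c) Suppose that $\eta=\eta(p)\le1/10$. Then $\Delta^\Lambda\le\eta$, and (2) gives $\|p-\varphi^*(1)\|\le\eta$. In particular $\|p\|\le2$, and the full-order trajectories generated by $p$ differ from the optimal ones by at most $\eta$. Using (2) again,
$$
\|\varphi^*(t)-\hat\varphi(t)\|\le\eta+\Delta^{\rm ad}(t),\qquad
\|x^*(t)-\hat x(t)\|\le2\eta.\tag{12}
$$

Assume first that $k_{\rm ad}\le\delta^2n$. As $\Delta^{\rm ad}$ is nonincreasing, we have $\int_{1/2}^1\|R^{\rm ad}\|\le\Delta^{\rm ad}(1/2)\le2\eta$. Thus $\hat\varphi$ satisfies (11) on $[1/2,1]$ with $K\le3$. Together with (12), this gives
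$$
\int_{1/2}^1|\varphi_0^*|\le\tfrac32\eta+O(\delta)\le0.15+O(\delta).
$$
By (9), the left side equals $\beta(1-e^{-1/2})+O(\delta)$, and $\beta(1-e^{-1/2})>0.27$.

Assume instead that $k_{\rm pr}\le\delta^2n$. The state $\hat x$ solves the full equation with forcing $B\hat u-R^{\rm pr}$, whose $L^1$-norm is at most $\|p\|+\Delta^\Lambda\le3$. Now (11) on $[0,1]$ and (12) give
$$
\int_{1/2}^1|x_0^*|\le\eta+O(\delta)\le0.1+O(\delta).
$$
By (9), the left side equals $\beta e^{-1}(\cosh1-\cosh\frac12)+O(\delta)$, and this constant exceeds $0.106$. Both cases are contradictory for small $\delta$. ∎

*Remark 1 (Consequences for basis generation).* In this example $N=1$ is exact, and a POD of either optimal trajectory with tolerance above $3/\sqrt n$ retains at most one mode. Nevertheless, no algorithm can reach $\eta\le1/10$ until both bases contain a fixed fraction of $\dim X$ vectors. The small component $\alpha y_0\psi(t)$ is what protects the main component $y_0$ from strong damping.

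### 3.3 Approximation of the optimal trajectories

Increasing $\alpha$ makes the moving component visible in the trajectories. Define
$$
G(\kappa,\varepsilon)=\min\{\kappa^{1/4}\varepsilon^{-1/2},\ \kappa^{1/3}\}.
$$

**Theorem 2 (Lower bound for the trajectories).** *If $r\ge2$, $\varepsilon\le1/200$ and $\kappa$ exceeds an absolute constant, then $k_{\rm traj}\gtrsim G(\kappa,\varepsilon)$.*

*Proof.* In (4) choose
$$
n=\lfloor G/24\rfloor,\qquad\alpha=\max\{50\varepsilon,n^{-1/2}\},\qquad\omega=64\alpha^2n^2 .
$$
For large $\kappa$ we have $n\ge16$ and $\alpha\le1/4$. Moreover $\omega^{-1/2}\le\alpha/8$, and
$$
2\omega n^2=\max\{320000\,\varepsilon^2n^4,\ 128n^3\}\le\kappa .
$$
Take $Cy=\langle g(1),y\rangle$, $x^0=0$, $x^T=g(1)$ and any $B$ with $\|B\|\le1$. By (1), we have $\varphi^*(t)=-\beta e^{t-1}y(t)$ for some $\beta\ge2/3$, where $\dot y=D^*Dy$ and $y(1)=g(1)$.

Lemma 1 gives $\|y-g\|\le1/5$. Since $g_0\ge(1+5/16)^{-1/2}>0.87$, it follows that $y_0\ge1/2$. Testing the equation with $y$ gives $\|Dy\|_{L^2}\le1/\sqrt2$.

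If $\dim V\le n/80$, then (7) holds on a set of measure at least $1/2$. Consequently,
$$
\|(\mathrm{id}-P_V)\varphi^*\|_{L^2}\ge\frac2{3e}\Big(\frac\alpha{4\sqrt2}-\frac\alpha{8\sqrt2}\Big)>\frac\alpha{50}\ge\varepsilon .
$$
Hence $k_{\rm traj}>n/80$. ∎

*Remark 2 (Control error for arbitrary test spaces).* With $B=\mathrm{id}$ we have $u^*=-\varphi^*$ and $\hat u(t)\in V_{\rm ad}$. For this problem, every fully reduced model with $\|u^*-\hat u\|_{L^2}\le\varepsilon$ therefore needs $k_{\rm ad}\gtrsim G(\kappa,\varepsilon)$, whether it is certified or not.

## 4 Matching upper bounds

We return to an arbitrary problem in $\mathcal C(\kappa;r,d,n_y)$. Let $(c_j)$ be an orthonormal basis of $\operatorname{Im}M$. Denote by $\varphi_j$ the adjoint with terminal value $c_j$, and by $x_j$ the state with control $-B^*\varphi_j$ and initial value zero. We call these functions and $x^{\rm f}=\Psi_\mu(\cdot,0)x^0$ the *basic trajectories*.

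There are at most $2n_y+1$ basic trajectories, and each is bounded by one on $[0,1]$. The optimal trajectories are linear combinations of them with coefficients bounded by four. We complexify $X$ where necessary.

### 4.1 Continuation to complex times and parameters

**Lemma 3 (Approximation for a fixed parameter).** *For every $\mu\in\mathcal P$ and integer $\ell\ge1$ there is a space $V_\mu$ with $\dim V_\mu\lesssim\kappa^{1/3}\ell$ such that every basic trajectory $y$ satisfies*
$$
\|(\mathrm{id}-P_{V_\mu})y\|_{C^1([0,1];X)}\lesssim\kappa2^{-\ell}.
$$

*Proof.* The basic trajectories are entire functions of time. We claim that they are bounded by a constant on the union of
$$
\begin{aligned}
\Sigma_1&=\{t+is:0\le t\le1,\ |s|\le\min(\kappa^{-1/3},t,1-t)\},\\
\Sigma_2&=\{z:\operatorname{dist}(z,[0,1])\le1/\kappa\}.
\end{aligned}
$$
Lagrange interpolation of $A$ at $r+1$ fixed points shows that $\|A(z)\|+\|A''(z)\|\lesssim\kappa$ for $|z|\le2$. The bound on $\Sigma_2$ thus follows from Gronwall's inequality.

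For $\Sigma_1$, let $\lambda=1\pm i$, $t_0\in[0,1]$ and $0\le s\le1/2$. Since $\lambda^2=\pm2i$,
$$
\lambda A(t_0+\lambda s)=\lambda A(t_0)\pm2isA'(t_0)+O(\kappa s^2).
$$
The first-order term is skew-Hermitian, and $A(t_0)\le0$. The Hermitian part of the left side is therefore at most $c\kappa s^2\,\mathrm{id}$, with $c=c(r)$. Every solution of $\dot y=Ay+f$ satisfies
$$
\|y(t_0+\lambda s)\|\le e^{c\kappa s^3}\big(\|y(t_0)\|+\sqrt2\,s\max\|f\|\big),
$$
where the maximum is taken over the segment. The same calculation applies to the adjoint equation along $t_0-\lambda s$.

Every point of the convex set $\Sigma_1$ is reached from $[0,1]$ by a segment of each kind with $s\le\kappa^{-1/3}$. We apply the estimate first to $\varphi_j$ and $x^{\rm f}$, and then to $x_j$ with $f=-BB^*\varphi_j$. This proves the claim. By the differential equations, the derivatives are $O(\kappa)$ on the same sets.

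Now put
$$
\rho(t)=\min\big\{\kappa^{-1/3},\max\{1/\kappa,\min(t,1-t)\}\big\}.
$$
For $t\in[0,1]$, the disc with center $t$ and radius $\rho(t)/2$ lies in $\Sigma_1\cup\Sigma_2$. A uniform partition, refined geometrically towards the endpoints, divides $[0,1]$ into $O(\kappa^{1/3}+\log\kappa)$ intervals $J$ whose midpoints $t_J$ satisfy $|J|\le\rho(t_J)/2$. Let $V_\mu$ be spanned by the first $\ell+1$ Taylor coefficients of the basic trajectories at these midpoints. Cauchy's estimate, applied to $y$ and $\dot y$, gives the assertion. ∎

**Lemma 4 (Reduction to finitely many parameters).** *For every integer $\ell\ge1$ there is a set $\mathcal P_\ell\subset\mathcal P$ with $\#\mathcal P_\ell\lesssim(\ell\log\kappa)^d$ such that*
$$
\sup_{\mu\in\mathcal P}\|(\mathrm{id}-P_V)y_\mu\|_*
\lesssim\ell^d\Big(\max_{\mu\in\mathcal P_\ell}\|(\mathrm{id}-P_V)y_\mu\|_*+\kappa2^{-\ell}\Big)
$$
*for all subspaces $V$ and all basic trajectories $y_\mu$. Here $\|\cdot\|_*$ is either the $L^2$-norm or the $C^1$-norm in time.*

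*Proof.* We may assume $d\ge1$. The coefficient of each $\mu_j$ in $A$ has norm at most $\kappa$. Let each $\mu_j$ range over the rectangle
$$
-1/(d\kappa)\le\operatorname{Re}\mu_j\le1+1/(d\kappa),\qquad|\operatorname{Im}\mu_j|\le1 .
$$
For $t\in[0,1]$, the Hermitian part of $A(\mu;t)$ is then $A(\operatorname{Re}\mu;t)\le0$. Hence $y_\mu$ is holomorphic in $\mu$ and satisfies $\|y_\mu\|_*\lesssim\kappa$ there.

Divide $[0,1]$ dyadically towards both endpoints into $O(\log\kappa)$ intervals $J$ whose concentric discs of radius $|J|$ lie in the rectangle. On each product of such intervals, the Taylor polynomial of $(\mathrm{id}-P_V)y_\mu$ of degree less than $\ell$ in each variable has error $O(\kappa2^{-\ell})$.

Tensor interpolation in $\ell$ Chebyshev points per variable reproduces this polynomial. Its Lebesgue constant is at most $(1+\frac2\pi\log\ell)^d\le\ell^d$, see [16, Chapter 15]. The union of these grids is the required set $\mathcal P_\ell$. ∎

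### 4.2 The dimension of a certified model

**Theorem 3 (Sharp exponent for the fully reduced model).** *If $r\ge2$, $\varepsilon\le1/10$ and $\kappa$ exceeds an absolute constant, then*
$$
\kappa^{1/3}\ \lesssim\ k_{\rm cert},\,k_{\rm Gal}\ \lesssim\ \kappa^{1/3}L^{2d+1}.
$$
*The upper bound is achieved by a certified Galerkin model with $N\le n_y$.*

*Proof.* The lower bounds follow from Theorem 1 with $n=\lfloor(\delta^2\kappa/2)^{1/3}\rfloor$.

For the upper bound, let $V$ be the sum of $\operatorname{Im}M$, $\operatorname{span}x^0$ and the spaces $V_\mu$ for $\mu\in\mathcal P_\ell$. Write $P=P_V$. By Lemmas 3 and 4, we have $\dim V\lesssim\kappa^{1/3}\ell(\ell\log\kappa)^d$, and all basic trajectories satisfy
$$
\|(\mathrm{id}-P)y_\mu\|_{C^1}\lesssim\tau:=\kappa\ell^d2^{-\ell}\qquad(\mu\in\mathcal P).\tag{13}
$$
We use the Galerkin model with $V_{\rm pr}=V_{\rm ad}=V$ and $\mathcal X^N=\operatorname{Im}M$. By (3), the reduced version of (1) has a unique solution, which lies in $\operatorname{Im}M$. Thus $\hat\eta(\hat p)=0$ and $\|\hat p\|\le4$. In particular, (13) also holds for the full-order trajectories generated by $\hat p$.

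To estimate the residuals, suppose that $y$ satisfies (13) and that
$$
\dot y=Ay+f,\qquad\dot{\hat y}=P(A\hat y+\hat f),\qquad\hat y(0)=y(0)\in V .
$$
The difference $v=Py-\hat y$ solves $\dot v=PAv+PA(y-Py)+P(f-\hat f)$. Hence $\|y-\hat y\|_\infty\lesssim\kappa\tau+\|f-\hat f\|_\infty$. The residual equals
$$
(\mathrm{id}-P)(A\hat y+\hat f)=(\mathrm{id}-P)\big(\dot y+A(\hat y-y)+\hat f-f\big),
$$
so its norm is $O(\kappa^2\tau+\kappa\|f-\hat f\|_\infty)$.

For the uncontrolled state and the time-reversed adjoint we have $f=\hat f=0$. For the controlled state, the adjoint estimate gives $\|f-\hat f\|_\infty\lesssim\kappa\tau$. Altogether,
$$
\eta(\hat p)\lesssim\kappa^3\ell^d2^{-\ell}.
$$
Choosing $\ell$ as a sufficiently large multiple of $L$ yields $\eta(\hat p)\le\varepsilon$. By (2), the true error obeys the same bound. ∎

The polynomial growth disappears if the affine terms are separately dissipative.

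**Theorem 4 (Semidefinite affine terms).** *Consider a problem in $\mathcal C(\kappa;r,d,n_y)$ with*
$$
A(\mu;t)=-\sum_{q=1}^Q\theta_q(\mu;t)K_q(\mu),
$$
*where $K_q(\mu)$ is self-adjoint and positive semidefinite, and $\theta_q(\mu;\cdot)$ is a polynomial of degree at most $r$ that is nonnegative on $[0,1]$. Then there is a Galerkin model with $\eta(\hat p)\le\varepsilon$ for all $\mu$ and $k_{\rm pr}=k_{\rm ad}\lesssim L^{2d+2}$, where the constant also depends on $Q$. This covers every problem with $r=1$.*

*Proof.* Fix $\mu$ and discard the $\theta_q$ that vanish identically. Let $Z$ consist of $0$, $1$ and the complex zeros of the remaining ones. For $t\in[0,1]\setminus Z$ put $\rho_0(t)=\operatorname{dist}(t,Z)/(2r)$.

Factorization of $\theta_q$ shows that $|\arg\theta_q(z)|\le r\arcsin(1/(2r))\le\pi/4$ for $|z-t|\le\rho_0(t)$. On this disc, the Hermitian part of $(1\pm i)A(z)$ is therefore nonpositive. The segments used in Lemma 3 now bound the basic trajectories on the square
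$$
|\operatorname{Re}z-t|+|\operatorname{Im}z|\le\rho_0(t).
$$
We may thus take $\rho=\max\{1/\kappa,\rho_0\}$ in that proof. Since $\#Z\le Qr+2$, geometric refinement towards the real parts of the points of $Z$ needs only $O(\log\kappa)$ intervals. This replaces $\kappa^{1/3}$ by $\log\kappa$ in Lemma 3 and in the upper bound of Theorem 3.

If $r=1$, we use $A(\mu;t)=(1-t)A(\mu;0)+tA(\mu;1)$. ∎

### 4.3 The dimension needed for the trajectories

At moderate accuracy, a real-variable estimate is better than Lemma 3. Fix $\zeta\in C_c^\infty(1/6,5/6)$ that is symmetric about $1/2$, takes values in $[0,1]$ and equals one on $[1/3,2/3]$.

**Lemma 5 (Interior bound for the second derivative).** *Let $A(t)$ be a self-adjoint polynomial of degree at most $r$ with $0\le-A\le\kappa\,\mathrm{id}$ on $[0,1]$. Let $y$ and $f$ be smooth and bounded by one, with $\dot y=Ay+f$. Then*
$$
\|(\zeta^2y)''\|_{L^2}+\|\zeta\dot y\|_{L^2}^2\lesssim\sqrt\kappa+\|\zeta\dot f\|_{L^2}.
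$$

The proof is given in Appendix A.

**Theorem 5 (Sharp exponents for the trajectories).** *If $r\ge2$, $\varepsilon\le1/200$ and $\kappa$ exceeds an absolute constant, then*
$$
G(\kappa,\varepsilon)\lesssim k_{\rm traj}\lesssim G(\kappa,\varepsilon)L^{3d+1}.
$$
*For $d=0$ we also have $k_{\rm traj}\lesssim\kappa^{1/4}\varepsilon^{-1/2}$, without logarithmic factors.*

*Proof.* The lower bound is Theorem 2, and (13) gives $k_{\rm traj}\lesssim\kappa^{1/3}L^{2d+1}$. It remains to treat the other branch of $G$.

Fix $\mu$, let $h=2^{-j}$ with $j\ge2$, and rescale $[0,3h]$ to the unit interval. We apply Lemma 5 with $f=0$ to $x^{\rm f}$ and to the time-reversed basic adjoints. This also shows that the forcing of each controlled basic state satisfies $\|\zeta\dot f\|_{L^2}\lesssim\kappa^{1/4}$. A second application bounds the second derivative of every rescaled basic trajectory by $O(\sqrt\kappa)$ in $L^2(1/3,2/3)$.

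Piecewise linear interpolation on $[h,2h]$ with $m_h$ equal pieces therefore has $L^2$-error $O(h^{1/2}\sqrt\kappa\,m_h^{-2})$ in the original time variable. The same holds on $[1-2h,1-h]$.

For $0<\tau\le1/10$, take $m=\kappa^{1/4}\tau^{-1/2}$ and $m_h=\lceil mh^{1/8}\rceil$. On the intervals with $h<\tau^2$, approximate by zero. The total error is at most a constant times
$$
\tau+\tau\sum_hh^{1/4}\lesssim\tau .
$$
The nodal values span a space of dimension $O(m+\log(1/\tau))=O(m)$. Taking $\tau$ to be a small multiple of $\varepsilon$ proves the assertion for $d=0$.

For general $d$, sum these spaces over $\mathcal P_\ell$. We apply Lemma 4 with $\ell$ a large multiple of $L$ and $\tau$ a small multiple of $\varepsilon\ell^{-d}$. The resulting dimension is $O(\kappa^{1/4}\varepsilon^{-1/2}L^{5d/2})$. ∎

## 5 An example from heat conduction

The mechanism of Lemma 1 also occurs in a heat equation without convection. Here the operator is unbounded, and we state the result in terms of the contrast of the conductivity.

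Let $\Omega=(0,1)^2$ and $m(t)=(\frac14+\frac t2,\frac12)$. For $0<\nu\le1$ define
$$
a(t,\xi)=\big(m_2(t)-\xi_2,\ \xi_1-m_1(t)\big)^\top,\qquad
\sigma=\nu\,\mathrm{id}+\nu^{-1}aa^\top .
$$
This conductivity is uniformly elliptic and quadratic in time. It conducts strongly along circles around $m(t)$. Its contrast $\Gamma$, the ratio of its largest to its smallest eigenvalue over space and time, is of order $\nu^{-2}$. We consider
$$
\partial_tx-\nabla\cdot(\sigma\nabla x)=u\ \text{ in }\Omega,\qquad x|_{\partial\Omega}=0,\qquad x(0)=0,
$$
with $X=U=L^2(\Omega)$ and the cost functional of Section 2.1.

Fix a smooth radial function $\Phi$ with compact support in the open unit disc and $\|\Phi\|_{L^2}=1$. For $n\ge1$ put $h=1/(4n)$ and
$$
g(t,\xi)=h^{-1}\Phi\big((\xi-m(t))/h\big).
$$
The output is the local measurement $Cx=\langle g(1),x\rangle$, and the target is $x^T=g(1)$.

**Theorem 6 (Lower bound for anisotropic heat conduction).** *There is $c>0$, depending only on $\Phi$, with the following property. If $\nu=c/n^2$, then every $V\subset L^2(\Omega)$ with $\dim V\le n/2$ satisfies*
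$$
\|(\mathrm{id}-P_V)u^*\|_{L^2(0,1;X)}\ge\tfrac12\|u^*\|_{L^2(0,1;X)}>0 .
$$
*A relative control error below $1/2$ therefore requires $k_{\rm ad}$ of order at least $\Gamma^{1/4}$.*

*Proof.* The optimal control is a positive multiple of the weak solution $y$ of the adjoint equation with $y(1)=g(1)$. We have $\|y(t)\|\le1$.

Write $\mathcal D=a\cdot\nabla$. Radial symmetry gives $\mathcal Dg=0$, and differentiation with respect to $\xi_2$ gives $\mathcal D\partial_2g=\partial_1g$. Such commutator identities are familiar from hypoellipticity [6]. Since $\partial_tg=-\frac12\partial_1g$ and $\nabla\cdot a=0$, we obtain
$$
\langle\partial_tg,v\rangle=\tfrac12\langle\partial_2g,\mathcal Dv\rangle\qquad(v\in H_0^1(\Omega)).
$$
For $v=y-g$ it follows that
$$
-\frac12\frac d{dt}\|v\|^2
=-\nu\|\nabla v\|^2-\frac1\nu\|\mathcal Dv\|^2-\nu\langle\nabla g,\nabla v\rangle+\frac12\langle\partial_2g,\mathcal Dv\rangle
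\le\frac\nu2\|\nabla g\|^2 .
$$
Thus $\|v(t)\|^2\le16c\|\nabla\Phi\|_{L^2}^2\le1/25$ if $c$ is small.

For each $s\in[0,1/n]$, the functions $g(s+j/n)$ with $0\le j<n$ have disjoint supports and are orthonormal. Hence $\int_0^1\|P_Vg\|^2dt\le\dim V/n\le1/2$. We conclude that
$$
\|(\mathrm{id}-P_V)y\|_{L^2}\ge\frac1{\sqrt2}-\frac15>\frac12\ge\frac12\|y\|_{L^2}.\qquad∎
$$

## 6 Conclusion and outlook

Self-adjointness, uniform negative definiteness, three affine terms and a scalar output do not guarantee a small fully reduced model. Within the normalized class considered here, passing from linear to quadratic time dependence raises the worst-case certified dimension from polylogarithmic to $\kappa^{1/3}$, up to logarithms. No basis generation algorithm improves this exponent. For Galerkin models, no reliable error estimator does either. At a fixed tolerance the trajectories need only about $\kappa^{1/4}$ modes, so POD errors can substantially underestimate the required basis size.

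Three questions remain open. We have not determined the optimal logarithmic factors. For uncertified Petrov–Galerkin models, we have a lower bound for the control error under distributed control, but no matching upper bound at fixed tolerance. Finally, Theorem 6 uses anisotropy, and we do not know whether scalar conductivities that are polynomial in time admit a comparable example.

## Appendix A: Proof of Lemma 5

We use the operator Fejér–Riesz theorem [14]. It states that a positive semidefinite, operator-valued trigonometric polynomial of degree $r$ on a complex Hilbert space equals $F(\theta)^*F(\theta)$ for some $F(\theta)=\sum_{j=0}^rF_je^{ij\theta}$.

Apply it to $-A((1-\cos\theta)/2)$. Since $\|F(\theta)\|\le\sqrt\kappa$, the Fourier coefficients satisfy $\|F_j\|\le\sqrt\kappa$. With $D(t)=F(\arccos(1-2t))$ we obtain
$$
-A=D^*D,\qquad\|D^{(j)}(t)\|\lesssim\sqrt\kappa\quad\text{for }0\le j\le3,\ \tfrac16\le t\le\tfrac56 .
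$$

In the rest of the proof, norms are $L^2$-norms in time, and $(\cdot,\cdot)$ is the real part of the $L^2$ inner product. Set
$$
\chi=\zeta^2,\qquad v=\chi y,\qquad z=Dv,\qquad h=\chi'y+\chi f .
$$
These functions are smooth and compactly supported in $(1/6,5/6)$, and $v'=-D^*z+h$. Testing with $v$ gives $\|z\|^2=(h,v)\lesssim1$. Testing with $-v'''$ gives
$$
\|v''\|^2=(z,Dv''')+(h',v'').
$$
By the product rule,
$$
Dv'''=z'''-3D'v''-3D''v'-D'''v .
$$
The leading term drops out because $(z,z''')=-(z',z'')=0$. Poincaré's inequality gives $\|v\|\le\|v'\|\le\|v''\|$. Using also $|\chi'|\lesssim\zeta$, we arrive at
$$
\|v''\|\lesssim\sqrt\kappa+\|h'\|\lesssim\sqrt\kappa+\|\zeta y'\|+\|\zeta f'\|.\tag{14}
$$
Finally, integration by parts yields
$$
\|\zeta y'\|^2=-(v'',y)+\tfrac12(\chi''y,y)\lesssim\|v''\|+1.\tag{15}
$$
We insert (15) into (14) and absorb the term $\|v''\|^{1/2}$ by Young's inequality. This gives $\|v''\|\lesssim\sqrt\kappa+\|\zeta f'\|$, and (15) gives the same bound for $\|\zeta y'\|^2$. ∎
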